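# Weak Transitivity Through Three or More Intermediaries Forces Bilinear Decision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice models used in AI alignment usually give each option a single score. Cousins et al. (2025) derive this form from *weak transitivity*, which asks that two options can be compared through an intermediary. We ask which decision rules arise when comparisons pass through a panel of $k$ intermediaries instead. For every $k\ge3$, the corresponding axioms characterize exactly the blade-chest and multidimensional Elo models, with an arbitrary link. We assume no smoothness, no linear structure on the options, and no common law across panels. The threshold of three is sharp. The result rests on a rigidity theorem of independent interest: if a continuous kernel on $\mathbb R^k\times\mathbb R^k$, $k\ge3$, admits unique interpolation at $k$ generic points in each argument, then it is bi-affine up to changes of coordinates and a link.

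## 1 Introduction

A model of someone's preferences is useful because it predicts comparisons they were never asked to make. Every such prediction depends on an assumption tying unseen comparisons to seen ones. Cousins et al. (2025) isolate a spare assumption of this kind, *weak transitivity* (WT): the probability $H(x,y)$ of choosing $x$ over $y$ is some continuous function of how $x$ and $y$ fare against a third option. With complementarity and a richness condition called *codomain span*, WT yields $H(x,y)=\sigma(u(x)-u(y))$.

This conclusion gives each option one trait and excludes cyclic preferences. A decision-maker who responds to several traits cannot be summarized through one intermediary, but might be summarized through several. *Which decision rules allow every comparison to be computed from comparisons with $k$ intermediaries?*

Counting dimensions suggests that a very wide range of rules on $k$ traits should qualify, since $k$ comparisons supply $k$ equations for $k$ unknowns. For $k=1$ this is correct, provided the computation may depend on the intermediary. We show that for $k\ge3$ only one rule qualifies, up to a relabeling of options and probabilities. Each option receives $k$ scores, and two options are compared by adding the signed areas spanned by pairs of scores. When $k$ is odd, the remaining score acts as an ordinary rating.

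Section 3 states this characterization and the rigidity theorem behind it. Section 4 shows that it fails for one or two intermediaries. All proofs are in Appendix A.

## 2 Related Work

Axiomatic derivations of $\sigma(u(x)-u(y))$ go back to Debreu (1958), and our axioms are modeled on those of Cousins et al. (2025). If the law may depend on the intermediary, one obtains only *simple scalability*, $H(x,y)=F(u(x),u(y))$, which Tversky and Russo (1969) characterize by substitutability. Our result shows that the analogue of their arbitrary function $F$ disappears with three or more traits.

Skew-symmetric low-rank models are standard tools for intransitive data (Chen and Joachims, 2016; Rajkumar and Agarwal, 2016; Balduzzi et al., 2018; Lee and Chen, 2025). These works posit the functional form. Fishburn (1982) derives a skew-symmetric bilinear representation, but starts from lotteries and a convexity axiom, so the linear structure is given. Here it must be constructed from the choice probabilities.

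The closest mathematical work concerns Kulakov's physical structures. Mikhailichenko (1972) classified the smooth nondegenerate kernels on two sets whose values on every grid of a given size obey a fixed relation. For square grids, his local solutions are the two forms in Theorem 3.4. The one-set version originates with Helmholtz and Lie (see Merker, 2010), and has symplectic geometries among its solutions (Kyrov and Mikhailichenko, 2017; Kyrov, 2021). This literature assumes differentiability together with a common relation or a large symmetry group. We derive all of these from global solvability.

Two proof ideas are borrowed. Exchanging two points to reverse an orientation is the device behind the Mairhuber–Curtis theorem (Mairhuber, 1956; Curtis, 1959). Obtaining an additive scale from commuting trade-offs is familiar from conjoint measurement (Hölder, 1901; Debreu, 1960).

## 3 A Model of Decision-Making Through Intermediaries

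Let $\mathcal X$ be any nonempty set of options, and let $H:\mathcal X^2\to(0,1)$ give the probability of choosing the first option. A *panel* is a tuple $a=(a_1,\dots,a_k)\in\mathcal X^k$. The *profile* of $x$ against it is
$$H(x,a)=\bigl(H(x,a_1),\dots,H(x,a_k)\bigr).$$
A *link* is an increasing homeomorphism $\sigma:\mathbb R\to(0,1)$ with $\sigma(-r)=1-\sigma(r)$.

### 3.1 Multi-Trait Decision Rules

The rules we characterize keep the two stages of Cousins et al. (2025).

**Editing.** A surjection $\phi:\mathcal X\to\mathbb R^k$ assigns each option $k$ scores, without reference to its competitor.

**Dominance testing.** Score vectors are compared by
$$\Omega_k(s,t)=\sum_{i=1}^{\lfloor k/2\rfloor}(s_{2i-1}t_{2i}-s_{2i}t_{2i-1})+\mathbb 1[k\text{ odd}]\,(s_k-t_k).$$
A *$k$-trait bilinear model* is a rule of the form
$$H(x,y)=\sigma\bigl(\Omega_k(\phi(x),\phi(y))\bigr).\tag{1}$$

**Remark 3.1 (Examples).** For $k=1$, (1) is a $\sigma$-transitive rule, such as Bradley–Terry. With the logistic link, even $k$ gives the inner-product blade-chest model without bias terms (Chen and Joachims, 2016). Odd $k$ gives multidimensional Elo (Balduzzi et al., 2018).

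### 3.2 Axiomatic Characterization

Some panels must be exempt from the axioms, since a panel may contain the same option twice. Give $\mathcal X$ the coarsest topology in which every $H(\cdot,y)$ is continuous, so that options are close when they fare similarly. A property holds for *generic* panels if it holds on an open dense subset of $\mathcal X^k$.

**Definition 3.2 (Axioms of Panel Choice).**

1. **Complementarity:** $H(x,y)=1-H(y,x)$ for all $x,y$.
2. **$k$-Weak Transitivity:** For generic $a$, there is a continuous $f_a:(0,1)^k\times(0,1)^k\to(0,1)$ such that $H(x,y)=f_a(H(x,a),H(y,a))$ for all $x,y$.
3. **$k$-Codomain Span:** For generic $a$, every $p\in(0,1)^k$ is the profile of some option.

Call a panel *complete* if it has the properties in both axioms 2 and 3. Axiom 2 says that the panel's comparisons are sufficient. Axiom 3 says that they vary freely, so none is redundant. For $k=1$, axiom 2 is weaker than WT, which requires the same law for every intermediary. Here the laws $f_a$ need not be related at all.

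**Theorem 3.3 (Panel Factoring Characterization).** Let $k\ge3$.

1. **Bilinear Model.** $H$ satisfies axioms 1–3 if and only if it is a $k$-trait bilinear model.

In that case, write $K=\sigma^{-1}\circ H$. The following also hold.

2. **Common Law.** For every complete panel $a$,
$$K(x,y)=K(x,a)\,K(a,a)^{-1}K(a,y),\tag{2}$$
where $K(x,a)$ is a row, $K(a,y)$ is a column, and $K(a,a)=(K(a_i,a_j))_{i,j}$. For odd $k$, the panel is first extended by a formal member $a_0$, with $K(x,a_0)=1=-K(a_0,x)$ and $K(a_0,a_0)=0$.

3. **Identification.** The link is unique up to a positive rescaling of its argument. Any two editing rules representing $H$ differ by an invertible affine map.

4. **No Shorter Constraint.** Every complementary table of probabilities in $(0,1)$ on $k+1$ options occurs in $\mathcal X$.

Item 2 shows that the laws $f_a$ all come from one formula. Among $n$ options containing a complete panel, the $kn-\binom{k+1}{2}$ comparisons involving the panel therefore determine the rest, given the link. This extends the count of $n-1$ under WT. By item 4, every rule satisfying the axioms with $k\ge3$ has preference cycles.

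**Dropping complementarity.** Item 1 follows from a result that needs no symmetry between the two arguments. It thus also applies to rules with order effects, and to respondents answering test items.

**Theorem 3.4 (Rigidity of Interpolation).** Let $k\ge3$ and let $h:\mathbb R^k\times\mathbb R^k\to\mathbb R$ be continuous. The following are equivalent.

1. For $(y_1,\dots,y_k)$ in an open dense set, $x\mapsto(h(x,y_i))_{i}$ is a bijection of $\mathbb R^k$, and the same holds with the two arguments exchanged.
2. There are homeomorphisms $\phi,\psi$ of $\mathbb R^k$ and $F$ of $\mathbb R$ such that $h(x,y)=F\bigl(B(\phi(x),\psi(y))\bigr)$, where
$$B(s,t)=\sum_{i=1}^k s_it_i\qquad\text{or}\qquad B(s,t)=s_1+t_1+\sum_{i=2}^k s_it_i.$$

For intuition, consider locating a point of $\mathbb R^k$ by its distances to $k$ beacons. Some lists of distances are impossible, and most of the others leave a mirror ambiguity. The theorem says that, for all but two kernels, failures of existence or uniqueness cannot be confined to a nowhere dense set of beacon positions.

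The proof treats each panel as a coordinate system. Injectivity forces every $h(\cdot,y)$ to be monotone along the coordinate lines of every such system. Interpolation in the other argument then shows that a tie along one line propagates to all parallel lines. With at least three coordinates, this parallelism produces an affine structure.

## 4 Analysis of Small and Selected Panels

Both the size of the panel and the genericity requirement are needed. In the following examples, $\mathcal X=\mathbb R^k$ and $H=\operatorname{logistic}\circ\,h$.

**Proposition 4.1 (Sharpness).** None of these rules is a $k$-trait bilinear model.

1. **One Intermediary.** Let $h(x,y)=(x-y)(1+|x^+-y^+|)$, where $x^+=\max(x,0)$. Axioms 1–3 hold with $k=1$.
2. **Two Intermediaries.** In polar coordinates, let $h(x,y)=|x|\,|y|\,\kappa(\theta_x-\theta_y)$, where $\kappa(\theta)=\frac4\pi\arcsin(\sin\theta)$. Axioms 1–3 hold with $k=2$.
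3. **Selected Panels.** Let $k\ge3$ and $h=\Omega_k+\beta$, where $\beta\not\equiv0$ is continuous, skew-symmetric, and supported in $D\times D$ for a closed ball $D$. Generic panels with all members outside $D$ are complete.

The threshold resembles the one in projective geometry, where non-Desarguesian planes exist but spaces of dimension three or more always have linear coordinates.

## 5 Discussion, Limitations, and Future Work

Blade-chest and multidimensional Elo models were introduced as convenient ways to fit cycles. Theorem 3.3 gives them the kind of foundation that WT gives Bradley–Terry models. It also restricts elicitation. A practitioner who expects a generic panel of $k\ge3$ reference options to be sufficient and to span all profiles has already committed to a bilinear model, and hence to cycles.

Like the one-intermediary theorem of Cousins et al. (2025), our result assumes exact probabilities and full codomain span. We do not treat bounded domains or approximate laws. For $k=2$ we show that further rules exist, but do not classify them. It would also be useful to know how much freedom returns when the panel has one more member than there are traits.

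## References

- D. Balduzzi, K. Tuyls, J. Pérolat, and T. Graepel. Re-evaluating evaluation. *NeurIPS*, 2018.
- S. Chen and T. Joachims. Modeling intransitivity in matchup and comparison data. *WSDM*, 2016.
- C. Cousins, V. Keswani, V. Conitzer, H. Heidari, J. Schaich Borg, and W. Sinnott-Armstrong. Towards cognitively-faithful decision-making models to improve AI alignment. arXiv:2509.04445, 2025.
- P. C. Curtis. $n$-parameter families and best approximation. *Pacific J. Math.* 9, 1959.
- G. Debreu. Stochastic choice and cardinal utility. *Econometrica* 26, 1958.
- G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 1960.
- P. C. Fishburn. Nontransitive measurable utility. *J. Math. Psych.* 26, 1982.
- É. Ghys. Groups acting on the circle. *Enseign. Math.* 47, 2001.
- O. Hölder. Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53, 1901.
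- V. A. Kyrov. Solution of the embedding problem for two-dimensional and three-dimensional geometries of local maximum mobility. *Itogi Nauki i Tekhniki* 194, 2021.
- V. A. Kyrov and G. G. Mikhailichenko. The analytic method of embedding symplectic geometry. *Sib. Èlektron. Mat. Izv.* 14, 2017.
- S. M. Lee and Y. Chen. Pairwise comparisons without stochastic transitivity: model, theory and applications. arXiv:2501.07437, 2025.
- J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.* 7, 1956.
- J. Merker. Sophus Lie, Friedrich Engel et le problème de Riemann-Helmholtz. arXiv:0910.0801, 2010.
- G. G. Mikhailichenko. The solution of functional equations in the theory of physical structures. *Dokl. Akad. Nauk SSSR* 206, 1972.
- A. Rajkumar and S. Agarwal. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? *COLT*, 2016.
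- A. Tversky and J. E. Russo. Substitutability and similarity in binary choices. *J. Math. Psych.* 6, 1969.

## A Proof Compendium

We prove Theorem 3.4 first, then deduce Theorem 3.3 and verify Proposition 4.1. Besides invariance of domain and the Baire category theorem, we use the following result.

**Hölder's theorem** (Hölder, 1901; see Ghys, 2001). Let $G$ be a group of increasing homeomorphisms of $\mathbb R$ in which only the identity has a fixed point. Then there is an injective homomorphism $\rho:G\to(\mathbb R,+)$ with $\rho(g)>0$ exactly when $g(0)>0$.

### A.1 Proof of Theorem 3.4

For either form of $B$, the maps in condition 1 are affine, and their determinants are nonzero polynomials in the chosen points. Hence 2 implies 1. Now assume condition 1.

**Notation.** Call the two copies of $\mathbb R^k$ $M$ and $Y$. The functions $h_y=h(\cdot,y)$ are *columns*, and the functions $h(x,\cdot)$ are *rows*. For $a\in Y^k$, put $p_a=(h_{a_1},\dots,h_{a_k})$, and write $a[j\to y]$ for $a$ with $a_j$ replaced by $y$.

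Let $\mathcal A\subseteq Y^k$ be the interior of the set of $a$ for which $p_a$ is bijective. Define $\mathcal B\subseteq M^k$ likewise using rows. Both sets are open, dense, and invariant under permutations. A tuple of length $m\le k$ is *free* if it extends to a member of $\mathcal A$ or $\mathcal B$, as appropriate. Free $m$-tuples form an open dense set.

By invariance of domain, $(a,x)\mapsto(a,p_a(x))$ is a homeomorphism from $\mathcal A\times M$ to $\mathcal A\times\mathbb R^k$. Thus $q_a(t)=p_a^{-1}(t)$ is jointly continuous, and the same holds for $\mathcal B$. We call $t=p_a(x)$ the coordinates of $x$ in *chart $a$*. The orientation $\chi(a)\in\{\pm1\}$ of $p_a$ is locally constant on $\mathcal A$. It changes sign when two members of $a$ are exchanged.

**Lemma A.1 (Monotonicity).** Work in a chart $a\in\mathcal A$, and fix $y\in Y$ and a coordinate $j$.

1. If $a[j\to y]\in\mathcal A$, then $h_y$ maps every line in direction $j$ homeomorphically onto $\mathbb R$. It is increasing on all these lines if $\chi(a[j\to y])=\chi(a)$, and decreasing on all of them otherwise.
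2. In general, $h_y$ is nondecreasing in $t_j$ throughout $M$, or nonincreasing in $t_j$ throughout $M$.
3. If a free pair $(x,x')$ differs only in coordinate $j$, and $h_y(x)=h_y(x')$, then $h_y$ does not depend on $t_j$.

*Proof.* For item 1, the homeomorphism $p_{a[j\to y]}\circ q_a$ preserves all coordinates but the $j$th. It therefore maps each line in direction $j$ bijectively to itself. The increment $h_y(q_a(t+re_j))-h_y(q_a(t))$ never vanishes on the connected set of $(t,r)$ with $r>0$, so it has one sign. According to that sign, linear interpolation gives an isotopy of the homeomorphism to the identity or to a reflection.

For item 2, the pairs $(a,y)$ covered by item 1 are dense. Pass to a limit along a sequence with a fixed direction of monotonicity.

For item 3, extend $(x,x')$ to a member of $\mathcal B$. Then $h(x,\cdot)$ and $h(x',\cdot)$ are two coordinates of a chart on $Y$. So $y$ is a limit of points $y'$ with $h_{y'}(x)<h_{y'}(x')$, and also of points with the opposite inequality. By item 2, $h_y$ is both nondecreasing and nonincreasing in $t_j$. ∎

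To use item 3, we need free pairs on coordinate lines.

**Lemma A.2 (Free Pairs).** For each $j$, the set of $(a,t,r)\in\mathcal A\times\mathbb R^k\times(0,\infty)$ for which $(q_a(t),q_a(t+re_j))$ is free is open and dense.

*Proof.* Openness is clear. For density, take $j=k$ and fix $(a,t,r)$. Choose small open balls $V_i\ni a_i$ for $i<k$ such that $V=\prod_{i<k}V_i$ satisfies $V\times\{a_k\}\subseteq\mathcal A$. For $i<k$ and $\varepsilon=\pm1$, define
$$O_{i,\varepsilon}=\{b\in V:\ (b,y)\in\mathcal A\text{ and }\chi(b,y)=\varepsilon\text{ for some }y\in V_i\}.$$
This set is open. It is also dense in $V$. Indeed, given a nonempty open box $V'\subseteq V$, choose $(b,y)\in\mathcal A\cap(V'\times V_i')$. Exchanging $b_i$ with $y$ stays in this set and reverses $\chi$, so both signs occur.

Choose $b$ in all the sets $O_{i,\varepsilon}$. Let $x$ and $x'$ have coordinates $t$ and $t+re_k$ in chart $(b,a_k)$. By Lemma A.1(1), the function $h(x',\cdot)-h(x,\cdot)$ takes both signs on each $V_i$.

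This remains true for a sufficiently close free pair $(z,z')$. Hence there are $b_i'\in V_i$ with $h(z,b_i')=h(z',b_i')$. In chart $(b',a_k)$, the pair $(z,z')$ differs only in coordinate $k$. As the balls and the perturbation shrink, its coordinates tend to $t$ and $t+re_k$. ∎

A column identically $1$ and a row identically $0$ cannot both exist. After exchanging the arguments of $h$ if necessary, we may therefore assume that
$$\text{for some }c\in\mathbb R,\text{ no column is identically }c.\tag{3}$$

**Lemma A.3 (A Frame).** There are $a\in\mathcal A$ and $(x_1,\dots,x_k)\in\mathcal B$ such that, for each $j\ge2$, $x_j$ differs from $x_1$ only in coordinate $j$ of chart $a$. We may also require that $\{y:a[j\to y]\in\mathcal A\}$ be dense for every $j$.

*Proof.* We show by induction on $n\le k$ that there are $a\in\mathcal A$ and $(x_j)\in\mathcal B$ with
$$h(x_j,a_i)=h(x_1,a_i)\quad\text{whenever }i\le n\text{ and }j\ne i.\tag{$S_n$}$$
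The case $n=0$ is vacuous. Suppose that $(S_{n-1})$ holds, and put $t^j=p_a(x_j)$.

*Choosing good slices.* For $u\in\mathbb R^{n-1}$, consider the slice $q_a(\{u\}\times\mathbb R^{k-n+1})$. Call it *rich* if each of its nonempty relatively open subsets contains, for every $l\ge n$, a free pair differing only in coordinate $l$.

Fix $l\geq n$ and a rational open box $Q\subseteq\mathbb R^{k-n+1}$. By Lemma A.2, the set of $(a,u)$ for which $q_a(\{u\}\times Q)$ contains such a pair is open and dense. Richness is thus a countable intersection of open dense conditions on $(a,u)$.

The arrays $(t^1,\dots,t^k)$ obeying $(S_{n-1})$ form a linear space. For each $j$, this space projects onto the first $n-1$ coordinates of $t^j$. By Baire's theorem, we can perturb $a$ and the array within this space so that the slice through every $x_j=q_a(t^j)$ is rich. A small perturbation keeps $(x_j)$ in $\mathcal B$.

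*Choosing the next column.* Let $J=\{1\}\cup\{j:j\ne n\}$. Since $(x_j)\in\mathcal B$, there is $y$ with $h_y(x_j)=c$ for $j\in J$, and with $h_y(x_n)=c+1$ if $n\ge2$.

This column is nonconstant on the slice through $x_1$. For $n=1$ this follows from (3), and for $n\ge2$ that slice contains $x_n$. So $h_y$ depends on some coordinate $l\ge n$. By Lemma A.1(3), it is not constant on any nonempty open subset of a rich slice.

Fix $j\in J$. By Lemma A.1(2), $h_y\ge c$ on some open orthant of the slice at $x_j$, and $h_y\le c$ on the opposite orthant. Hence there are vectors $t^{j,+}$ and $t^{j,-}$, arbitrarily close to $t^j$ and with the same first $n-1$ coordinates, such that
$$h_y(q_a(t^{j,-}))<c<h_y(q_a(t^{j,+})).$$

*Making the column free.* Choose a free tuple $(a_1',\dots,a_{n-1}',y')$ close to $(a_1,\dots,a_{n-1},y)$. Then $a'=(a_1',\dots,a_{n-1}',a_n,\dots,a_k)$ lies in $\mathcal A$, and the strict inequalities persist for $a'$ and $y'$.

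For $j\in J$, choose $\tilde t^j$ between $t^{j,-}$ and $t^{j,+}$ with $h_{y'}(q_{a'}(\tilde t^j))=c$. If $n\ge2$, put $\tilde t^n=t^n$. The points $q_{a'}(\tilde t^j)$ are close to the $x_j$, so they form a member of $\mathcal B$. Together with any extension of $(a_1',\dots,a_{n-1}',y')$ to a member of $\mathcal A$, they satisfy $(S_n)$.

Finally, $(S_k)$ survives a small change of $a$ with the coordinates $t^j$ held fixed. For each $j$ and each rational ball in $Y$, it is an open dense condition on $a$ that $a[j\to y]\in\mathcal A$ for some $y$ in the ball. Baire's theorem gives the last assertion. ∎

A *ridge function* on $\mathbb R^k$ is a function of a single linear form. We now construct coordinates in which many columns are ridge functions. Put $\Lambda=\{1\}\times(0,1)^{k-1}$.

**Lemma A.4 (Linear Coordinates).** There are global coordinates $t$ on $M$, an open set $W\subseteq Y$, and a continuous surjection $\nu:W\to\Lambda$ such that
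$$h_y(t)=F_y(\nu(y)\cdot t)\qquad(y\in W),$$
where each $F_y$ is an increasing homeomorphism of $\mathbb R$. Moreover, for some $c_0$, no row is identically $c_0$.

*Proof.* Use the chart of Lemma A.3. Translate it, and rescale the coordinates $j\ge2$, so that $x_1=0$ and $x_j=e_j$ for $j\geq 2$. Put $c_0=h_{a_1}(0)$.

*Slopes.* Let $V$ be an open ball around $a_1$ such that $a[1\to y]\in\mathcal A$ for all $y\in V$. By Lemma A.1(1), each such $h_y$ is an increasing homeomorphism in $t_1$. For $j\ge2$, define the continuous function $s_j$ on $V$ by
$$h_y(s_j(y)e_1+e_j)=h_y(0).$$
In particular, $s_j(a_1)=0$.

For $s=(s_2,\dots,s_k)$ in a small cube $S=(-\varepsilon,\varepsilon)^{k-1}$, the tuple $(0,s_2e_1+e_2,\dots,s_ke_1+e_k)$ lies in $\mathcal B$. Let $y(s)$ be the unique element of $Y$ whose column equals $c_0$ at these $k$ points. It depends continuously on $s$, and $y(0)=a_1$, so we may assume $y(S)\subseteq V$. Then $s_j(y(s))=s_j$. Let $U$ be the open set of $y\in V$ whose slopes lie in $S$.

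We claim:

> $(*)$ If $y,y'\in U$ and $s_j(y)=s_j(y')$, then $h_y$ and $h_{y'}$ have the same level curves in every plane parallel to $\operatorname{span}(e_1,e_j)$.

Indeed, the free pair $(0,s_j(y)e_1+e_j)$ differs only in coordinate $j$ of chart $a[1\to y]$, and $h_{y'}$ agrees on it. By Lemma A.1(3), $h_{y'}$ is constant on the level curves of $h_y$ in each such plane. Exchanging $y$ and $y'$ proves $(*)$.

*Commuting trade-offs.* Fix $j\ge2$ and $|s_j|<\varepsilon$, and let $y=y(s)$, with the other entries of $s$ equal to zero. Comparing $y$ with $a_1$ in $(*)$ shows that $h_y$ depends only on $t_1$ and $t_j$. For $r\in\mathbb R$, define an increasing homeomorphism $\tau_{j,s_j,r}$ of $\mathbb R$ by
$$h_y\bigl(\tau_{j,s_j,r}(v)\,e_1\bigr)=h_y(ve_1+re_j).$$
This map and its inverse are jointly continuous in $(s_j,r,v)$. It is the identity if $s_j=0$ or $r=0$.

By $(*)$, for every $y\in U$ the substitution
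$$(t_1,t_j)\mapsto\bigl(\tau_{j,s_j(y),t_j}(t_1),\,0\bigr)\tag{4}$$
preserves $h_y$, whatever the other coordinates are. Apply (4) for two distinct indices $j,l\ge2$, in both orders. Since $h_y$ is injective in $t_1$, the two maps $\tau$ commute. The slopes can be prescribed independently, so the groups $G_j$ generated by all the maps $\tau_{j,s_j,r}$ commute with one another.

Each $G_j$ is transitive on $\mathbb R$. Its orbits are path-connected, hence intervals. An orbit with more than one point has an interior point, so it is open by homogeneity. If an orbit were a single point $v$, then $h_y(ve_1+e_j)=h_y(ve_1)$ for all $y\in U$. This is impossible because $U^k$ meets $\mathcal A$. All orbits are therefore open, and there is only one.

Since $k\ge3$, the group $G_2$ commutes with the transitive group $G_3$. An element of $G_2$ that fixes one point thus fixes every point. Take $\rho$ from Hölder's theorem, and define $u(g(0))=\rho(g)$ for $g\in G_2$. Then $u:\mathbb R\to\mathbb R$ is strictly increasing, $u(0)=0$, and $u(g(v))=u(v)+\rho(g)$. Its image is an uncountable subgroup of $\mathbb R$, hence dense, so $u$ is a homeomorphism.

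Replace the coordinate $t_1$ by $u(t_1)$. Now $G_2$ is the full translation group. Every other $G_j$ commutes with it, so also consists of translations. Applying (4) for all $j$ gives
$$h_y(t)=F_y\Bigl(t_1+\sum_{j\ge2}g_j(s_j(y),t_j)\Bigr)\qquad(y\in U).$$
Here $F_y$ is an increasing homeomorphism, and $g_j$ is continuous with $g_j(0,\cdot)=g_j(\cdot,0)=0$.

*Straightening the other coordinates.* By Lemma A.3, choose $y^*\in U$ with $a[j\to y^*]\in\mathcal A$ for every $j$. Write $s_j^*=s_j(y^*)$. By Lemma A.1(1), $g_j(s_j^*,\cdot)$ is a homeomorphism of $\mathbb R$. Use it as the new $j$th coordinate, so that $g_j(s_j^*,r)=r$.

Take distinct $j,l\ge2$. The lines in direction $l$ of chart $a[j\to y^*]$ are now the straight lines with direction $e_l-e_j$. Apply Lemma A.1(2) in that chart to the columns of $y(s)$. For each $(s_l,s_j)$, either
$$g_l(s_l,v+r)-g_l(s_l,v)\ \ge\ g_j(s_j,v'+r)-g_j(s_j,v')\tag{5}$$
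for all $v,v'\in\mathbb R$ and $r>0$, or the reverse inequality holds for all of them.

Put $\gamma_l(s_l)=g_l(s_l,1)$, and fix $s_l$ with $0<\gamma_l(s_l)<1$. The two alternatives define closed sets of values $s_j$ that cover $(-\varepsilon,\varepsilon)$. Testing $v=0$ and $r=1$ shows that the first set contains $0$ and the second contains $s_j^*$. By connectedness, they intersect.

At a common point, (5) is an equality, so its left side does not depend on $v$. Thus $g_l(s_l,\cdot)$ is additive and continuous, and $g_l(s_l,v)=\gamma_l(s_l)v$.

Let $W$ consist of the $y\in U$ with $0<\gamma_l(s_l(y))<1$ for all $l\ge2$, and put
$$\nu(y)=\bigl(1,\gamma_2(s_2(y)),\dots,\gamma_k(s_k(y))\bigr).$$
Since $\gamma_l(0)=0$ and $\gamma_l(s_l^*)=1$, every vector in $\Lambda$ is attained at some $y(s)\in W$. This proves the representation.

Finally, choose $k$ points $y(s)\in W$ with linearly independent vectors $\nu$. Their columns all equal $c_0$ only at $t=0$, which is the point $x_1$. The row of $x_1$ is nonconstant because $x_1$ is free. So no row is identically $c_0$. ∎

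**Lemma A.5 (All Columns).** In these coordinates, every column is a ridge function.

*Proof.* Fix $z\in Y$, and consider the closed convex cone
$$C=\{w:\ h_z(t+rw)\ge h_z(t)\text{ for all }t\text{ and all }r\ge0\}.$$
The column $h_z$ is constant along the subspace $L=C\cap(-C)$.

If $b\in\mathcal A\cap W^k$, the vectors $\nu(b_i)$ are independent. The lines in direction $k$ of chart $b$ are the straight lines orthogonal to $\nu(b_1),\dots,\nu(b_{k-1})$. By Lemma A.1(2), their direction lies in $C\cup(-C)$. Since $\mathcal A$ is dense and $\nu$ is continuous, the same holds for any direction orthogonal to $k-1$ independent vectors of $\Lambda$.

The cone generated by $\Lambda$ is open. So if $w\ne0$ is orthogonal to one vector of $\Lambda$, it is orthogonal to $k-1$ independent ones. Hence $\lambda^\perp\subseteq C\cup(-C)$ for every $\lambda\in\Lambda$.

A closed convex cone which, together with its negative, covers a vector space is either a half-space or the whole space. Applying this to $C\cap\lambda^\perp$ gives
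$$\dim(L\cap\lambda^\perp)\ge k-2\ge1.$$
In particular $L\ne0$. As $\Lambda$ spans $\mathbb R^k$, we can choose $\lambda$ not orthogonal to $L$. Then $\dim L\ge k-1$, as required. ∎

By the last assertion of Lemma A.4, assumption (3) also holds with the arguments exchanged. Applying Lemmas A.1–A.5 to the transposed kernel gives coordinates on $Y$ in which every row is a ridge function.

**Lemma A.6 (A Common Link).** In any global coordinates in which all rows and columns are ridge functions, $h=F\circ B$, where $F$ is an increasing homeomorphism of $\mathbb R$ and $B$ is affine in each argument.

*Proof.* Write $h(x,y)=R_x(\mu_x\cdot y)$. For a tuple in $\mathcal B$, bijectivity forces the vectors $\mu_{x_i}$ to be independent and the functions $R_{x_i}$ to be homeomorphisms. Likewise, the column of a free $y$ is a strictly monotone function of a linear form.

Let $Z(x,x')=\{y:h(x,y)=h(x',y)\}$. If $(x,x')$ is free, then
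$$Z(x,x')\subseteq Z(x+w,x'+w)\quad\text{for every }w.\tag{6}$$
To see this, approximate $y\in Z(x,x')$ by free points $y'$ at which $h_{y'}(x')-h_{y'}(x)$ has either prescribed sign, as in Lemma A.1(3). For free $y'$, this sign is unchanged when the pair is translated. Taking limits gives (6).

Given $x_1,x_2,x_3$, put $x_4=x_2+x_3-x_1$. Call the triple *good* if it is free and the pairs $(x_3,x_4)$ and $(x_2,x_4)$ are free. Good triples form an open dense set. For a good triple, (6) gives
$$Z(x_1,x_2)=Z(x_3,x_4),\qquad Z(x_1,x_3)=Z(x_2,x_4).\tag{7}$$

Abbreviate $\mu_{x_i}$ and $R_{x_i}$ to $\mu_i$ and $R_i$. The planes spanned by $\mu_1,\mu_2$ and by $\mu_3,\mu_4$ differ. So some $w$ is orthogonal to $\mu_3$ and $\mu_4$ but not to both of $\mu_1,\mu_2$. By (7), the nonempty set $Z(x_1,x_2)$ is invariant under translation by $\mathbb Rw$. Its image under $y\mapsto(\mu_2\cdot y,\mu_1\cdot y)$ is the graph of $R_1^{-1}\circ R_2$. This graph contains a line, so $R_1^{-1}\circ R_2$ is affine.

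By Baire's theorem, fix $x_1$ such that a dense set of $x_2$ occurs with it in good triples. Put $F=R_1$ and $B=F^{-1}\circ h$. Then $B(x,\cdot)$ is affine for a dense set of $x$, and hence for all $x$.

For any good triple, write $B_i=B(x_i,\cdot)$. The linear parts of $B_1,B_2,B_3$ are independent. Affine functions with the same zero hyperplane are proportional, so (7) gives
$$B_4-B_3=\alpha(B_2-B_1),\qquad B_4-B_2=\alpha'(B_3-B_1).$$
Subtracting and using independence yields $\alpha=\alpha'=1$. By continuity,
$$B(x_2+x_3-x_1,y)=B(x_2,y)+B(x_3,y)-B(x_1,y)$$
for all triples. Thus $B$ is also affine in $x$. Changing the sign of $B$ if necessary makes $F$ increasing. ∎

It remains to put $B$ in normal form. Write
$$B(x,y)=x^\top Py+b^\top x+d^\top y+e.\tag{8}$$
Because $\mathcal A$ and $\mathcal B$ are nonempty, the vectors $Py+b$ span $\mathbb R^k$, and so do the vectors $P^\top x+d$.

If $P$ is invertible, affine changes of coordinates give the first form, up to a constant that we absorb into $F$. Otherwise $P$ has rank $k-1$, and we write $P=\sum_{i=2}^k b_id_i^\top$. Then $(b,b_2,\dots,b_k)$ and $(d,d_2,\dots,d_k)$ are bases, which gives the second form. ∎

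### A.2 Proof of Theorem 3.3

**Item 1.** Suppose first that (1) holds. For a panel $a$, consider the affine map
$$s\mapsto\bigl(\Omega_k(s,\phi(a_i))\bigr)_{i}.\tag{9}$$
The panel is complete if (9) is invertible, and it fails to span otherwise. The determinant of (9) is a nonzero polynomial in the scores of the panel. The topology of $\mathcal X$ is the one induced by $\phi$, so axioms 1–3 follow.

Conversely, assume the axioms and fix a complete panel $a^0$. Let $\pi(x)=\operatorname{logit}H(x,a^0)$, applied coordinatewise. Then $\pi$ maps $\mathcal X$ onto $\mathbb R^k$, and
$$\operatorname{logit}H(x,y)=h(\pi(x),\pi(y))$$
for a continuous skew-symmetric $h$. The topology of $\mathcal X$ is induced by $\pi$, so the images of complete panels contain an open dense set.

For a complete panel $a$, the map $p_{\pi(a)}$ is onto. It is also injective: options with the same profile against $a$ have the same comparisons with every option, including the members of $a^0$. By skew-symmetry, $h$ satisfies condition 1 of Theorem 3.4.

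Since $h(y,y)=0$, assumption (3) holds with $c=1$. Lemma A.5 gives coordinates in which all columns are ridge functions. By skew-symmetry, all rows are ridge functions in the same coordinates. Lemma A.6 gives $h=F\circ B$, and we shift $B$ so that $F(0)=0$.

Now $B(x,x)=0$ for all $x$. In (8), this forces $P^\top=-P$, $d=-b$, and $e=0$. Hence $B$ is skew-symmetric and onto $\mathbb R$. It follows that $F$ is odd and that $\sigma=\operatorname{logistic}\circ F$ is a link.

The rank of $P$ is even and at least $k-1$. For even $k$, a translation removes $b$, and a symplectic basis turns $B$ into $\Omega_k$. For odd $k$, the normal form of a skew-symmetric matrix expresses $x^\top Py$ as $\Omega_{k-1}$ in $k-1$ independent linear coordinates. Since $b\notin\operatorname{im}P$, we may take $b^\top x$ as the last coordinate. In both cases we obtain (1).

**Item 2.** This argument uses only (1), and applies to every $k\ge1$. For even $k$, write $\Omega_k(s,t)=s^\top Js'$ with $s'=t$, where $J$ is the standard symplectic matrix. Let $A$ have columns $\phi(a_i)$. Completeness means that $A$ is invertible, and the right side of (2) equals
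$$\phi(x)^\top JA\,(A^\top JA)^{-1}A^\top J\phi(y)=\phi(x)^\top J\phi(y).$$
For odd $k$, use $\Omega_k(s,t)=\Omega_{k+1}((s,1),(t,1))$ and represent $a_0$ by $-e_k\in\mathbb R^{k+1}$. This vector and the vectors $(\phi(a_i),1)$ form a basis exactly when (9) is invertible. The same computation then applies.

**Item 3.** Let $(\sigma',\phi')$ be a second representation, and put $\eta=\sigma'^{-1}\circ\sigma$. Fix a complete panel. The vector $t=(K(x,a_i))_i$ ranges over $\mathbb R^k$, and for each $y$,
$$K(x,y)=\alpha_0+\sum_i\alpha_it_i.$$
Each $\alpha_i$ with $i\ge1$ is affine in $\phi(y)$ and equals $1$ at $y=a_i$. So we can choose $y$ with $\alpha_1\alpha_2\ne0$. The second representation gives constants $\alpha_i'$ with
$$\eta\Bigl(\alpha_0+\sum_i\alpha_it_i\Bigr)=\alpha_0'+\sum_i\alpha_i'\,\eta(t_i).\tag{10}$$
The right side has zero mixed differences in $t_1$ and $t_2$. Hence
$$\eta(v+r+r')-\eta(v+r)-\eta(v+r')+\eta(v)=0$$
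for all $v,r,r'$. As $\eta$ is continuous, increasing, and fixes $0$, it is multiplication by a positive constant. Both $\phi$ and $\phi'$ are then invertible affine functions of $t$.

**Item 4.** Apply $\sigma^{-1}$ to the table, obtaining a skew-symmetric matrix $(T_{ij})_{0\le i,j\le k}$. If $k$ is even, $T$ has odd size and so has rank at most $k$. Its normal form gives $T_{ij}=\Omega_k(s^i,s^j)$ for suitable vectors $s^i$.

If $k$ is odd, put $u_i=T_{i0}$. The skew-symmetric matrix $T_{ij}-u_i+u_j$ has a zero row and column, so its rank is at most $k-1$. Represent it by $\Omega_{k-1}$ and append $u_i$ as the last score. In both cases, the surjectivity of $\phi$ supplies the options. ∎

### A.3 Proof of Proposition 4.1

Each $h$ is continuous and skew-symmetric. If $p_a$ is bijective, it is a homeomorphism. Then $a$ is complete, and the topology on $\mathcal X$ is the usual one.

**Item 1.** Every $h(\cdot,y)$ is strictly increasing and onto, so the axioms hold. The triples $(0,-2,-4)$ and $(2,1,0)$ both have consecutive values of $h$ equal to $2$. Their outer values are $4$ and $6$, so the common law (2) fails for every link.

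**Item 2.** Let $a_1,a_2$ be linearly independent. After a rotation and possibly a change of sign, their angles are $0$ and $\delta\in(0,\pi)$. The map $p_a$ is odd, positively homogeneous, and nonzero away from the origin. It therefore suffices to show that $\kappa(\theta)/\kappa(\theta-\delta)$ maps $[0,\pi)$ bijectively to $\mathbb R\cup\{\infty\}$.

The function $\kappa$ is strictly log-concave on $(0,\pi)$. On $(0,\delta)$, the ratio equals $-\kappa(\theta)/\kappa(\theta+\pi-\delta)$ and decreases strictly from $0$ to $-\infty$. On $(\delta,\pi)$, it decreases strictly from $+\infty$ to $0$. So the axioms hold.

Compare four unit vectors at angles $\frac{3\pi}4,\frac\pi2,\frac\pi4,0$ with four vectors of length $\sqrt2$ at angles $\frac{3\pi}8,\frac\pi4,\frac\pi8,0$. In both lists, $h$ equals $1$ on adjacent entries and $2$ on entries two apart. The outer values are $1$ and $3$. With the middle two vectors as the panel, (2) fails for every link.

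**Item 3.** The columns of options outside $D$ agree with those of $\Omega_k$, so generic panels outside $D$ are complete. Suppose that $H$ were a bilinear model with link $\sigma'$. In the proof of Theorem 3.3(3), choose the panel and $y$ outside $D$. Equation (10) then shows that $\sigma'^{-1}\circ\operatorname{logistic}$ is linear.

Every column of $h$ is therefore an affine function of the panel's columns, and so is affine in $x$. Hence each $\beta(\cdot,y)$ is affine and compactly supported. This forces $\beta\equiv0$, a contradiction. ∎
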